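# Multi-Layer Convolutional Sparse Modeling: Effective Dimension and the Benefit of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Layer Convolutional Sparse Coding (ML-CSC) model requires a signal to be sparse at every layer of a convolutional cascade. Each added layer should make the signal easier to estimate, yet the general stability bounds for this model either grow with depth or match those of a single layer. We show that the contributions of the layers multiply. For any dictionaries with a restricted isometry property, the effective dimension of the model is at most the signal dimension times one factor per layer. Up to a constant and a logarithm, this factor is the largest share of its energy that a sparse code can place in one cell of the previous layer. When the filters are well spread, the error of the projection under Gaussian noise therefore decays exponentially with depth, with no knowledge of the supports. We also give a polynomial-time pursuit that recovers a signal from an exponentially small fraction of its samples. Finally, we construct models that attain these rates up to logarithmic factors per layer, and on which multi-layer basis pursuit does no better, in order of magnitude, than the number of non-zeros in the sparsest layer.

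## I. Introduction

A signal model is useful to the extent that it is small. For sparse representations this statement is quantitative. Signals composed of $k$ out of $m$ atoms behave like a space of dimension $k\log(em/k)$, and this number governs both the noise that survives denoising and the number of measurements needed for recovery [1].

The Multi-Layer Convolutional Sparse Coding (ML-CSC) model of Papyan, Romano and Elad [2] imposes sparsity on every representation in a cascade of convolutional dictionaries. It explains the forward pass of a convolutional network as a layered pursuit, with error bounds that accumulate from layer to layer. Sulam, Papyan, Romano and Elad [3] proposed instead to project the measurements onto the whole model, and obtained bounds that do not accumulate. Those bounds, however, are the ones that a single layer would give with the corresponding effective dictionary.

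Aberdam, Sulam and Elad [4] observed that the intermediate constraints can do more when the dictionaries are dense. Once all supports are fixed, the intermediate zeros confine the signal to a smaller subspace, which an oracle can exploit. But there are exponentially many choices of supports, and paying for all of them by a union bound erases the gain.

In this work we bound the size of the entire model. We address four questions:

1. How large can the ML-CSC model be when the supports in all layers are free to vary?
2. How much noise does the projection onto it remove?
3. Can a polynomial-time pursuit profit from every layer?
4. Are the resulting rates attained, and do the convex formulations achieve them?

The answers involve one quantity. For signals with $N$ samples and a model with $L$ layers, it reads
$$
h=N\prod_{i=1}^{L}\Big[C\rho_i\log\frac{e}{\theta_i}\Big].
$$
Here $\theta_i$ is the fraction of non-zeros allowed at layer $i$, and $\rho_i$ measures how strongly the $i^{th}$ dictionary can concentrate a sparse code. For well-spread filters, $\rho_i$ is of order $\theta_i\log(1/\theta_i)$. A model in which every layer has a small constant density can thus have effective dimension $N^c$ with $c<1$, although each of its representations has order $N$ non-zeros. We know of no earlier bound for this model that holds for all of its signals and improves geometrically with depth.

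Section II reviews the model. Section III presents the bound, its consequence for the projection, and the pursuit. Section IV treats sharpness and related work, and Section V concludes. The proofs are in the Appendix.

## II. Background

### A. The Multi-Layer Model

Signals have $N$ samples on a periodic $d$-dimensional grid, with $d=2$ for images. Throughout, $C$ denotes constants that depend only on $d$, and $\|\cdot\|$ is the Euclidean norm.

Given convolutional dictionaries $D_1,\dots,D_L$, we write $\gamma_0=x$, $\gamma_{i-1}=D_i\gamma_i$ and $D^{(i)}=D_1\cdots D_i$. Each entry of $\gamma_i\in\mathbb R^{N_i}$ has a channel and a location on the signal grid. Strides, overlaps and overcomplete dictionaries are all allowed.

We measure filter sizes in signal samples. An atom of $D_i$ located at $p$ is supported on entries of $\gamma_{i-1}$ located in $p+[0,n_i)^d$. In a strided network, $n_i$ grows geometrically even if the kernels stay small. We set $n_0=1$. We assume that $n_i$ is a multiple of $n_{i-1}$ and of the accumulated stride at layer $i$, and that $n_L$ divides the side of the grid.

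Tile the grid by cubes of side $n_i$, called *blocks of level $i$*. The entries of $\gamma_i$ located in one such block form a *cell*, whose size we denote by $M_i$. Let $\|\gamma_i\|^c_{0,\infty}$ be the largest number of non-zeros in a cell.

**Definition 1.** *ML-CSC model:* For integers $1\le\lambda_i\le M_i$, the set $\mathcal M_\lambda$ consists of the signals $x=\gamma_0$ that admit representations
$$
\gamma_{i-1}=D_i\gamma_i,\qquad \|\gamma_i\|^c_{0,\infty}\le\lambda_i,\qquad 1\le i\le L .
$$

The papers [2], [3] count non-zeros in stripes rather than cells. A cell lies within a stripe, and a stripe meets at most $3^d$ cells. Their model is therefore a subset of $\mathcal M_\lambda$, and our upper bounds apply to it. For non-overlapping filters the two coincide.

The *density* of layer $i$ is $\theta_i=\lambda_i/M_i$, so $\gamma_i$ has at most $k_i=\theta_iN_i$ non-zeros. For the signal itself we put $\theta_0=1$ and $k_0=N$.

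We call $D_i$ *stable at level $k$* if
$$
\tfrac78\|\gamma\|^2\le\|D_i\gamma\|^2\le\tfrac98\|\gamma\|^2\qquad\text{whenever }\|\gamma\|^c_{0,\infty}\le k. \tag{1}
$$
This is the Stripe-RIP of [5], written for cells. It holds for orthogonal dictionaries, and for normalized dictionaries whose mutual coherence satisfies $3^dk\,\mu(D_i)\le1/8$.

### B. Projection in the Noisy Setting

Let $y=x+\sigma g$, where $g$ is a standard Gaussian vector. The projection problem of [3] is
$$
(\mathcal P_{\mathcal M}):\qquad \hat x\in\arg\min_{z\in\mathcal M}\|y-z\| .
$$
The stability theorem in [3] bounds the squared error by a multiple of the noise energy, which is about $\sigma^2N$. Single-layer theory, applied to the best layer, improves this to order
$$
\sigma^2\min_i k_i\log(e/\theta_i). \tag{2}
$$
The oracle of [4] has an error proportional to the dimension of the subspace selected by the true supports. That dimension is $\|\gamma_L\|_0$ minus the rank of the intermediate constraints. For generic dense dictionaries the rank is as large as possible, and the model is trivial as soon as the intermediate zeros outnumber the non-zeros of $\gamma_L$. The dictionaries of interest are thus not generic, so a useful bound has to hold under deterministic conditions.

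## III. A Product Law for the ML-CSC Model

### A. Concentration of a Dictionary

We fix a *base layer* $a\in\{0,1\}$ with $a<L$, and put $\ell=L-a$. The choice $a=0$ expresses the results in terms of the samples of $x$, and $a=1$ in terms of the non-zeros of $\gamma_1$. The *units* of layer $a$ are its single entries. The units of each deeper layer are its cells.

**Definition 2.** *Concentration:* For $a<i\le L$,
$$
\rho_i=\max\Big\{\|(D_i\gamma)_U\|^2:\ U\text{ a unit of layer }i-1,\ \ \|\gamma\|=1,\ \ \|\gamma\|^c_{0,\infty}\le\lambda_i\Big\}.
$$

A small $\rho_i$ means that every sparse code is spread by $D_i$ over many units of the previous layer. For example, if the entries of $D_{a+1}$ are at most $\mu$ in magnitude, then $\rho_{a+1}\le2^d\lambda_{a+1}\mu^2$. Each $\rho_i$ concerns one dictionary. We assume nothing about how different dictionaries are aligned.

### B. Stability of the Projection

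Our main result bounds the squared Gaussian width of the model. We state it for $\mathcal M_{2\lambda}$, which contains all differences of signals in $\mathcal M_\lambda$.

**Theorem 3.** *Effective dimension of the ML-CSC model:* Suppose that each $D_i$ is stable at level $12\lambda_i$, and let $Z=\sup\{\langle g,z\rangle: z\in\mathcal M_{2\lambda},\ \|z\|\le1\}$. Then
$$
\mathbb E Z^2\ \le\ h:=k_a\log\frac{e}{\theta_a}\ \prod_{i=a+1}^{L}\Big[C\rho_i\log\frac{e}{\theta_i}\Big]. \tag{3}
$$

**Theorem 4.** *Stability of the projection under Gaussian noise:* Under the same assumption, let $\mathcal M$ be a non-empty closed subset of $\mathcal M_\lambda$. For every $x\in\mathbb R^N$, the solution of $(\mathcal P_{\mathcal M})$ satisfies
$$
\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le \operatorname{dist}(x,\mathcal M)+2\sigma\sqrt h .
$$
If $x\in\mathcal M$, then $\mathbb E\|\hat\gamma_i-\gamma_i\|^2\le4(8/7)^i\sigma^2h$ for $0\le i\le L$.

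Both theorems are proved in Appendix C. Several remarks are in order.

1. The leading factor in (3) is the single-layer rate of the base layer. Every further layer multiplies it by a factor that does not depend on $N$ or $L$. If these factors are at most $1/2$, the bound decays exponentially with depth.
2. The supports are unknown, and the non-zero coefficients may be arbitrarily small.
3. A subspace of $\mathcal M_\lambda$ has dimension at most $\mathbb EZ^2\le h$. This bounds the oracle dimension of [4] for all supports at once. It also bears on the emptiness question raised in [3]: if $h<1$, the model contains only the zero signal.
4. Dropping a constraint enlarges the model. One may therefore merge consecutive dictionaries and apply the theorem to any subsequence of layers, provided the products are stable. Merging is needed when strides are small, since a gain requires an atom to cover many units.

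### C. A Pursuit Algorithm

We prove Theorem 3 by showing that a signal can be decoded from very few of its samples. If $\rho_i$ is small, a cell of $\gamma_i$ can be inferred from a fraction of roughly $\rho_i$ of the cells beneath it. Only those cells need to be decoded, and each of them needs only a fraction of roughly $\rho_{i-1}$ of the next layer down.

Overlapping filters complicate this picture. A cell cannot be decoded without its neighbors, and higher accuracy involves more distant ones. Solving each layer to the final accuracy in turn would lose a power of $L$ per layer. Algorithm 1 reduces this loss to a constant by advancing all layers together.

Let $\mathcal H_i$ keep the $\lambda_i$ entries of largest magnitude in each cell, breaking ties by a fixed rule. Set
$$
p_i=\min\{1,\,2400\rho_i\},\qquad R_i=2\lceil\log_2(1/\theta_i)\rceil+3 .
$$
Any upper bound on $\rho_i$ may be used in its place.

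> **Algorithm 1: Subsampled Multi-Layer Pursuit**
>
> **Input:** $y\in\mathbb R^{N_a}$ and a number of rounds $T\ge\ell$.
>
> Set $\beta_a^t=y$ for all $t$, and $\beta_i^0=0$ for $i>a$.
>
> **For** $t=1,\dots,T$, and for $i=a+1,\dots,L$ in parallel:
>
> 1. Form the residual $w=\beta_{i-1}^{t-1}-D_i\beta_i^{t-1}$.
> 2. Draw $R_i$ fresh independent sets of units of layer $i-1$. Each set contains each unit independently with probability $p_i$.
> 3. For each set, zero $w$ outside it and multiply by $D_i^{\top}/p_i$. Let $z$ be the entry-wise median of the $R_i$ results.
> 4. Set $\beta_i^t=\mathcal H_i(\beta_i^{t-1}+z)$.
>
> **Return** $\hat\gamma_L=\beta_L^T$.

Each round applies $D_i$ or its transpose $R_i+1$ times. The next lemma, proved in Appendix A, says that the median is an accurate gradient on all sparse supports simultaneously.

**Lemma 1.** *Accuracy of the subsampled gradient:* For a fixed $w$, the vector $z$ in step 3 satisfies
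$$
\mathbb E\max_S\|(z-D_i^\top w)_S\|^2\le\|w\|^2/100,
$$
where $S$ ranges over the supports with at most $2\lambda_i$ entries per cell.

### D. Guarantees for the Pursuit

The following guarantee allows deviations between layers, as in the deep coding problem of [2].

**Theorem 5.** *Stable recovery from few entries:* Suppose that $D_i$ is stable at level $3\lambda_i$ and $\|\gamma_i\|^c_{0,\infty}\le\lambda_i$, for $a<i\le L$. For a fixed input $y$, put
$$
\mathcal E=\|y-D_{a+1}\gamma_{a+1}\|+\sum_{i=a+2}^L\|\gamma_{i-1}-D_i\gamma_i\|.
$$
Then Algorithm 1 has the following properties.

1. Its error satisfies
$$
\big(\mathbb E\|\hat\gamma_L-\gamma_L\|^2\big)^{1/2}\le10^\ell(3/4)^T\max_{i>a}\|\gamma_i\|+5^\ell\mathcal E .
$$
2. Its output depends on $y$ only through the entries in a set $\Omega$, which is determined by the random draws. Each entry belongs to $\Omega$ with probability at most
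$$
\pi=\prod_{i=a+1}^L\Big[C\,(T/\ell)^{d+1}\rho_i\log\frac e{\theta_i}\Big].
$$

The entries outside $\Omega$ need not be observed and can be set to zero. To obtain a signal, we finish with the backward pass $\hat\gamma_{i-1}=\mathcal H_{i-1}(D_i\hat\gamma_i)$ for $i=L,\dots,2$, and $\hat x=D_1\hat\gamma_1$.

**Corollary 6.** *Inpainting:* Let each $D_i$ be stable at level $3\lambda_i$, and take $a=0$. Fix $x\in\mathcal M_\lambda$, a noise vector $v$, and $\alpha\ge0$. On the input $y=x+v$, with $T=\lceil(11+4\alpha)L\rceil$,
$$
\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le e^{-\alpha L}\|x\|+11^L\|v\|,
$$
$$
\mathbb E|\Omega|\le N\prod_{i=1}^L\Big[C(1+\alpha)^{d+1}\rho_i\log\frac e{\theta_i}\Big].
$$

The two-layer case covers a classical family of signals.

**Corollary 7.** *Signals sparse in two bases:* Let $\Psi_1,\Psi_2$ be orthonormal bases of $\mathbb R^N$, with the entries of $\Psi_1^\top\Psi_2$ at most $\mu$ in magnitude. Consider the signals that are $k_1$-sparse in $\Psi_1$ and $k_2$-sparse in $\Psi_2$, and put $K=k_1k_2\mu^2$.

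1. Theorems 3 and 4 hold with $h\le CK\log^2(eN)$.
2. For $0<\epsilon\le1/2$, there is a random set of $O(K\log(eN)\log(1/\epsilon))$ non-adaptive linear measurements from which any fixed such signal is recovered to relative error $\epsilon$ with probability at least $0.9$. The recovery takes polynomially many arithmetic operations.

These three results are proved in Appendix B. The uncertainty principle [6], [7] states that a non-zero signal requires $K\ge1$. Corollary 7 shows that $K$ also bounds the effective dimension of the set of all such signals. At the uncertainty limit, where $\mu=N^{-1/2}$ and $k_1=k_2=\sqrt N$, polylogarithmically many measurements suffice.

## IV. Sharpness of the Product Law

### A. Models Attaining the Bound

An upper bound on dimension says little if the models it covers are all trivial. We now construct models that attain it. We also compare with multi-layer basis pursuit [8], which for orthogonal dictionaries reads
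$$
\hat x=\arg\min_z\ \tfrac12\|y-z\|^2+\sum_{i=1}^L\zeta_i\|D^{(i)\top}z\|_1,\qquad\zeta_i\ge0. \tag{4}
$$
The convex pursuit of [3] is the case where only $\zeta_L$ is non-zero.

**Theorem 8.** *Sharpness at every depth:* Let $q_1,\dots,q_L\ge2$ be powers of two, let $\kappa\ge1$ be an integer, and let $N$ be a multiple of $\prod_i(q_i\kappa)$. There is a one-dimensional model with orthogonal strided dictionaries, densities $\theta_i=1/q_i$ and concentrations $\rho_i\le C\theta_i\log(1/\theta_i)$ (for $a=0$), with the following properties.

1. For every $I\subseteq\{1,\dots,L\}$, the signals that satisfy the sparsity constraints of the layers in $I$ include a subspace of dimension $N\prod_{i\in I}\theta_i$.
2. For every choice of weights, the estimator (4) has
$$
\sup_{x\in\mathcal M_\lambda}\mathbb E\|\hat x-x\|^2\ge\tfrac1{16}\sigma^2N\min_i\theta_i .
$$

The construction is in Appendix D. On a subspace, the minimax error is $\sigma^2$ times the dimension. For these models, Theorems 4 and 8 therefore give
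$$
\sigma^2N\prod_{i=1}^L\theta_i\ \le\ \inf_{\hat x}\sup_{x\in\mathcal M_\lambda}\mathbb E\|\hat x-x\|^2\ \le\ \sigma^2N\prod_{i=1}^L\big[C\theta_i\log^2(1/\theta_i)\big],
$$
and the projection achieves the upper bound. Every layer matters, since removing its constraint divides the lower bound by $\theta_i$. The sample count of Corollary 6 is sharp in the same sense: $|\Omega|$ samples of a Gaussian signal in that subspace reveal at most $|\Omega|$ of its dimensions.

For illustration, take $q_i=\kappa=q$ and $N=q^{2L}$. The error of (4) is at least $\sigma^2N/(16q)$. The projection has error $\sigma^2N^{1/2+o(1)}$, and Algorithm 1 reads $N^{1/2+o(1)}$ samples for fixed $\alpha$. Here $o(1)$ tends to zero as $q$ grows, uniformly in $L$.

### B. The Role of the Assumptions

Some spreading is necessary for a gain. Under the dictionary sparsity condition of [3, Lemma 3], the deepest constraint implies all the others, and the model is a single-layer one. Sparse dictionaries thus make the model easy to populate, while the gain in (3) comes from cancellations between spread atoms.

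It is also necessary to measure concentration on cells beyond the base layer. Let $H_q$ be the normalized Sylvester–Hadamard matrix of order $q$. Take $N=q^2m$, with $q$ and $m$ powers of two, and let every dictionary be $H_q\otimes H_q\otimes H_m$. Each layer is a single cell, with $\lambda_i=qm$. The concentration on single entries is then $1/q$ at every layer. However, $H_q\otimes H_q$ fixes $\operatorname{vec}(I_q)$, so all signals $\operatorname{vec}(I_q)\otimes w$ belong to the model. Its dimension stays at least $N/q^2$ at any depth. This example matches Corollary 7 up to logarithms, and it shows that small entries alone do not give a product law.

### C. Connection to Related Works

The closest antecedent of Theorem 3 is due to Haviv and Regev [9]. They show that at most $2^{O((k_1k_2/N)\log N\log k_2)}$ Boolean functions on a hypercube of size $N$ are $k_2$-sparse in the Fourier domain and lie within Hamming distance $k_1$ of a given function. Their proof describes each function by a random sample of its coefficients, in the spirit of Maurey's empirical method. We use the same principle of counting through short descriptions. The first part of Corollary 7 is the counterpart of their bound for real signals and arbitrary bases. The multiplication over many layers requires the locality of the convolutional model.

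Oymak and Hassibi [10] studied joint basis pursuit for signals that are sparse in time and frequency. For periodic supports they obtain recovery from $O(\max\{k_1,k_2\}\log\log N)$ Gaussian measurements, and they ask whether a greedy method could use far fewer. Corollary 7 does so when the measurements can be designed. Nested measurements serve a similar purpose for sparse low-rank matrices in [11]. The failure of sums of norms to exploit simultaneous structure was established in general form in [12], and the second part of Theorem 8 is a denoising instance of it.

A single layer of Algorithm 1 is assembled from known ideas: iterative hard thresholding [13], its stochastic variant [14], and medians of subsampled estimates as in sparse Fourier algorithms [15]. Recovery of one sparse vector from grouped samples is studied in [16]. What is new here is the coupling of the layers and the bound on the entries that the coupled iteration reads.

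## V. Conclusion

We have shown that the sparsity constraints of the ML-CSC model act multiplicatively on its effective dimension. For well-spread dictionaries, both the error of the projection and the number of samples needed by an efficient pursuit decay exponentially with depth, at an essentially optimal rate.

Several questions remain. Theorem 4 concerns the exact projection, and we do not know a polynomial-time denoiser with the same error at all noise levels. The guarantee for Algorithm 1 holds for each fixed signal, and its noise amplification grows exponentially with depth. A uniform guarantee without this amplification would be valuable. Our constants are large, and we have not tested whether trained networks have small concentration. It would be natural to use $\rho_i$ as a penalty when learning the dictionaries.

## Appendix

We repeatedly use that $\sqrt{9/8}$ and $\sqrt{8/7}$ are both less than $1.07$.

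### A. Accuracy of the Subsampled Gradient

*Proof of Lemma 1.* Drop the index $i$. Call a support *admissible* if it has at most $\lambda$ entries per cell. Let $w_U$ equal $w$ on the unit $U$ and zero elsewhere.

Each of the $R$ estimates in step 3 has mean $D^\top w$, and its $j^{th}$ entry has variance
$$
s_j^2=\frac{1-p}{p}\sum_U(D^\top w_U)_j^2 .
$$
For admissible $S$, the submatrix of $D$ with rows $U$ and columns $S$ has squared norm at most $\rho$. Hence
$$
\sum_{j\in S}s_j^2\le\frac{1-p}{p}\,\rho\|w\|^2\le V:=\frac{\|w\|^2}{2400}.
$$
Write $R=2r-1$, where $r=\lceil\log_2(1/\theta)\rceil+2$. All coordinates can be partitioned into $\lceil1/\theta\rceil\le2^r$ admissible supports, so $\sum_js_j^2\le2^rV$.

Put $\Delta=z-D^\top w$. If $s_j=0$, then $\Delta_j=0$. Otherwise, $\Delta_j^2>us_j^2$ forces at least $r$ of the estimates to deviate by more than $\sqrt u\,s_j$. By Chebyshev's inequality and independence, this has probability at most $\binom{2r-1}{r}u^{-r}\le(4/u)^r$. Therefore
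$$
\mathbb E(\Delta_j^2-8s_j^2)_+\le s_j^2\int_8^\infty(4/u)^r\,du\le8\cdot2^{-r}s_j^2 .
$$
A support with at most $2\lambda$ entries per cell is a union of two admissible ones. Consequently,
$$
\mathbb E\max_S\|\Delta_S\|^2\le16V+\sum_j\mathbb E(\Delta_j^2-8s_j^2)_+\le24V=\frac{\|w\|^2}{100}.\qquad\blacksquare
$$

### B. Recovery Guarantees for the Pursuit

*Proof of Theorem 5, part 1.* We analyze the algorithm on the full input $y$. For this proof, set $\gamma_a=y$ and
$$
\mathcal E_{i-1}=\|\gamma_{i-1}-D_i\gamma_i\|,\qquad \varepsilon_i^t=\big(\mathbb E\|\beta_i^t-\gamma_i\|^2\big)^{1/2}.
$$
In particular, $\varepsilon_a^t=0$.

Fix $i>a$ and a round $t$. Let $b=\beta_i^{t-1}+z$, and let $S$ be the union of the supports of $\beta_i^t$ and $\gamma_i$. The vector $\beta_i^t$ is a best approximation of $b$ with at most $\lambda_i$ non-zeros per cell, so $\|\beta_i^t-b\|\le\|\gamma_i-b\|$. These two differences agree outside $S$, and the inequality persists on $S$. It follows that
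$$
\|\beta_i^t-\gamma_i\|\le2\|(b-\gamma_i)_S\|.
$$
Write $f=\gamma_i-\beta_i^{t-1}$ and $\nu=\beta_{i-1}^{t-1}-D_i\gamma_i$. Then $w=D_if+\nu$, and
$$
b-\gamma_i=(D_i^\top D_i-I)f+D_i^\top\nu+(z-D_i^\top w).
$$
The union of $S$ and the support of $f$ has at most $3\lambda_i$ entries per cell. By (1), the first two terms restricted to $S$ have norms at most $\|f\|/8$ and $1.07\|\nu\|$. Also $\|w\|\le1.07\|f\|+\|\nu\|$.

The draws of round $t$ are independent of $w$, so Lemma 1 applies to the third term conditionally on the earlier rounds. Minkowski's inequality gives
$$
\begin{aligned}
\varepsilon_i^t&\le2(0.125+0.107)\,\varepsilon_i^{t-1}+2(1.07+0.1)\big(\varepsilon_{i-1}^{t-1}+\mathcal E_{i-1}\big)\\
&\le\tfrac12\varepsilon_i^{t-1}+\tfrac52\big(\varepsilon_{i-1}^{t-1}+\mathcal E_{i-1}\big).
\end{aligned}
$$
Let $\Gamma=\max_{i>a}\|\gamma_i\|$, $F_a=0$ and $F_i=5(F_{i-1}+\mathcal E_{i-1})$. Since $\frac12+\frac52\cdot\frac1{10}=\frac34$, induction on $t$ yields
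$$
\varepsilon_i^t\le10^{\,i-a}(3/4)^t\,\Gamma+F_i .
$$
Finally, $F_L\le5^\ell\mathcal E$. $\blacksquare$

*Proof of Theorem 5, part 2.* Index the blocks of level $i$, and the cells of layer $i$, by points $u$ of a periodic grid. The atoms of cell $u$ are supported in the blocks $u+\{0,1\}^d$. Each unit of layer $i-1$ lies in one block of level $i$, and $\mathcal H_i$ acts on each cell separately. Hence, given the draws, the value of $\beta_i^t$ on cell $u$ is a function of:

- $\beta_i^{t-1}$ on the cells $u+\{-1,0,1\}^d$, and
- $\beta_{i-1}^{t-1}$ on those units in the blocks $u+\{0,1\}^d$ that layer $i$ drew in round $t$.

Through a draw in round $t$, a unit $U$ can thus affect $\beta_i^{t+\tau-1}$ only on a non-random list $\mathcal A_i(U,\tau)$ of at most $(2\tau)^d$ cells, for each $\tau\ge1$.

Tracing these dependencies, an entry $j$ of $y$ can affect the output only if there are rounds $1\le t_{a+1}<\dots<t_L\le T$ and units $U_a=\{j\},U_{a+1},\dots,U_{L-1}$ such that:

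- (i) $U_i\in\mathcal A_i(U_{i-1},\,t_{i+1}-t_i)$ for $a<i<L$;
- (ii) layer $i$ draws $U_{i-1}$ in round $t_i$, for $a<i\le L$.

Let $\Omega$ be the set of such entries.

There are $\binom T\ell\le(eT/\ell)^\ell$ choices of rounds. The numbers $t_{a+1},\,t_{a+2}-t_{a+1},\dots,t_L-t_{L-1}$ are $\ell$ positive integers with sum at most $T$, so their product is at most $(T/\ell)^\ell$. For each choice of rounds, at most $(2T/\ell)^{d\ell}$ sequences of units therefore satisfy (i).

For a fixed sequence, the events in (ii) are independent and have probabilities at most $R_ip_i$. The union bound gives
$$
\Pr(j\in\Omega)\le\prod_{i=a+1}^L\Big[2^de\,(T/\ell)^{d+1}R_ip_i\Big].
$$
Since $R_ip_i\le C\rho_i\log(e/\theta_i)$, the claim follows. $\blacksquare$

*Proof of Corollary 6.* Here $\mathcal E=\|v\|$, and (1) gives $\|\gamma_i\|\le1.07^i\|x\|$. For any $b$ we have $\|\mathcal H_i(b)-\gamma_i\|\le2\|b-\gamma_i\|$. Each step of the backward pass therefore multiplies the error by at most $2.14$. By Theorem 5, the final root mean squared error is at most
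$$
23^L(3/4)^T\|x\|+11^L\|v\|.
$$
The error bound follows from $23(3/4)^{11}<1$ and $(3/4)^4<1/e$. The sample count is at most $N\pi$, with $T/L\le12+4\alpha$. $\blacksquare$

*Proof of Corollary 7.* Take $D_1=\Psi_1$, $D_2=\Psi_1^\top\Psi_2$ and $a=1$, with one cell per layer. The Cauchy–Schwarz inequality gives $\rho_2\le k_2\mu^2$, and the first claim follows from (3).

For the second, run Algorithm 1 on $y=\Psi_1^\top x$ with $T=O(\log(1/\epsilon))$, so that the root mean squared error is at most $\epsilon\|x\|/5$. The estimate $\Psi_2\hat\gamma_2$ then has error above $\epsilon\|x\|$ with probability at most $1/25$.

Since $\ell=1$, an entry lies in $\Omega$ with probability at most $TR_2p_2$. By Markov's inequality, $y_\Omega$ has more than $s=\lfloor20k_1TR_2p_2\rfloor$ non-zeros with probability at most $1/20$. Prony's method recovers any $s$-sparse vector exactly from its first $2s$ discrete Fourier coefficients, using polynomially many arithmetic operations [1, Sec. 2.2]. We measure these coefficients of $y_\Omega$, which are linear in $x$. This takes $O(s)=O(K\log(eN)\log(1/\epsilon))$ real measurements. $\blacksquare$

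### C. Effective Dimension and the Projection

*Proof of Theorem 3.* Write $k=k_a$ and $\theta=\theta_a$. Let $\mathcal B_j$ be the intersection of $\mathcal M_{j\lambda}$ with the unit ball. If $\mathcal B_4=\{0\}$ there is nothing to prove, so assume otherwise.

*Step 1: decoding a quantized signal.* Run Algorithm 1 with sparsity levels $\min\{4\lambda_i,M_i\}$ and $T=20L$. The stability assumption of Theorem 5 holds at these levels. Splitting a vector into four disjoint pieces shows that the concentrations are at most $4\rho_i$, and the densities are at least $\theta_i$. Since $T/\ell\le40$, each entry lies in $\Omega$ with probability at most
$$
\pi=\prod_{i>a}\big[C\rho_i\log(e/\theta_i)\big].
$$

By (1), each $x\in\mathcal B_4$ has unique representations at these levels, and $\|\gamma_i\|\le1.07^i$. Put $\eta=100^{-L}$ and $\omega=\eta/(2\sqrt k)$. Let $\xi=\xi(x)$ be the integer vector obtained by rounding $\gamma_a/\omega$ toward zero. Since $\gamma_a$ has at most $4k$ non-zeros and $\|\gamma_a\|\le1.07$,
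$$
\|\xi\|_0\le4k,\qquad\eta\|\xi\|_1\le5k,\qquad\|\omega\xi-\gamma_a\|\le\eta. \tag{5}
$$
On the input $\omega\xi$, Theorem 5 bounds the root mean squared error by
$$
10.7^L(3/4)^{20L}+5^L\eta\le\tfrac18\,1.07^{-L}.
$$
Call $x$ *decoded* if $\|\hat\gamma_L-\gamma_L\|\le\frac14\,1.07^{-L}$. This event has probability at least $3/4$.

Fix the draws. Suppose that $x$ and $x'$ are both decoded and $\xi(x)_\Omega=\xi(x')_\Omega$. The two outputs then coincide. The differences $\gamma_i-\gamma_i'$ have at most $8\lambda_i$ non-zeros per cell, so (1) gives
$$
\|x-x'\|\le1.07^L\|\gamma_L-\gamma_L'\|\le\tfrac12. \tag{6}
$$

Apply this to $x$ and $-x$, for a unit vector $x\in\mathcal B_4$. Both are decoded with probability at least $1/2$, and then (6) forces $\Omega$ to meet the support of $\xi(x)$. Hence $4k\pi\ge1/2$.

*Step 2: counting descriptions.* Assign to each integer $m$ the positive cost
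$$
c(m)=\theta+\mathbf 1_{\{m\ne0\}}\log\frac2{\theta\eta}+\eta|m|.
$$
Then
$$
\sum_{m\in\mathbb Z}e^{-c(m)}=e^{-\theta}\Big(1+\frac{\theta\eta}{e^\eta-1}\Big)\le1.
$$
For any fixed $\Omega$ and any $J$, at most $e^J$ vectors in $\mathbb Z^\Omega$ therefore have total cost at most $J$. Choose
$$
J=4\pi k\Big(6+4\log\frac2{\theta\eta}\Big).
$$
By the last inequality of Step 1, $J\ge3$.

By (5) and $\theta N_a=k$, the expected cost of $\xi(x)_\Omega$ is at most $J/4$. So, with probability at least $1/2$, a given $x$ is decoded and has cost at most $J$.

Let $\mathcal N\subset\mathcal B_4$ have pairwise distances greater than $1/2$. It is finite, and by averaging, some realization of the draws gives both properties to at least half of its points. By (6), those points have distinct vectors $\xi_\Omega$. Thus
$$
|\mathcal N|\le2e^J\le e^{2J}. \tag{7}
$$

*Step 3: all scales.* Let $x_0\in\mathcal M_{2\lambda}$ and $\delta>0$. The map $x\mapsto(x-x_0)/\delta$ sends the part of $\mathcal M_{2\lambda}$ within distance $\delta$ of $x_0$ into $\mathcal B_4$. By (7), a maximal separated subset covers this part by at most $e^{2J}$ balls of radius $\delta/2$, centered in $\mathcal M_{2\lambda}$. Iterating from $x_0=0$ and $\delta=1$, we cover $\mathcal B_2$ by $e^{2jJ}$ balls of radius $2^{-j}$, for every $j\ge0$.

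Dudley's inequality [17, Sec. 8.1] bounds $\mathbb EZ$ by a constant times $\int_0^1\sqrt{\log\mathsf N(u)}\,du$, where $\mathsf N(u)$ is the covering number of $\mathcal B_2$ at radius $u$. Hence $\mathbb EZ\le C\sqrt J$. The variable $Z$ is a $1$-Lipschitz function of $g$, so its variance is at most one by the Gaussian Poincaré inequality. We conclude that
$$
\mathbb EZ^2\le CJ\le CL\,\pi k\log(e/\theta).
$$
Since $\ell\ge1$ and $L\le2\ell\le2^\ell$, the factor $CL$ is absorbed by enlarging the constant in each factor of $\pi$. This proves (3). $\blacksquare$

*Proof of Theorem 4.* Let $x_0\in\mathcal M$ be closest to $x$. Expanding $\|y-\hat x\|^2\le\|y-x_0\|^2$ and using $\hat x-x_0\in\mathcal M_{2\lambda}$ gives
$$
\|\hat x-x\|^2-\|x_0-x\|^2\le2\sigma\langle g,\hat x-x_0\rangle\le2\sigma Z\big(\|\hat x-x\|+\|x_0-x\|\big).
$$
Therefore $\|\hat x-x\|\le\|x_0-x\|+2\sigma Z$, and Theorem 3 gives the first claim. If $x\in\mathcal M$, applying (1) layer by layer gives $\|\hat\gamma_i-\gamma_i\|^2\le(8/7)^i\|\hat x-x\|^2$. $\blacksquare$

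### D. Models Attaining the Bound

*Proof of Theorem 8.* Set $M_0=1$, and define
$$
\lambda_i=\kappa M_{i-1},\qquad n_i=M_i=q_i\lambda_i .
$$
Let $D_i$ be block diagonal, with the repeated orthogonal block
$$
B_i=(H_{q_i}\otimes I_{\lambda_i})\operatorname{diag}(Q_{i,1},\dots,Q_{i,q_i}),
$$
where the $Q_{i,c}$ are independent Haar orthogonal matrices of size $\lambda_i$. This is a convolutional dictionary with $M_i$ filters and stride $q_i\kappa$. It maps one cell of layer $i$ to $q_i$ segments, each consisting of $\kappa$ cells of layer $i-1$.

*Concentration.* Drop the index $i$. Fix a unit $U$ in segment $b$, a unit vector $u\in\mathbb R^\lambda$ supported on $U$, and a unit vector $v=(v_1,\dots,v_q)$ with $v_c\in\mathbb R^\lambda$. The inner product of $u$ with segment $b$ of $Bv$ equals
$$
\sum_{c=1}^q(H_q)_{bc}\langle u,Q_cv_c\rangle .
$$
A coordinate $X$ of a uniform unit vector in $\mathbb R^\lambda$ satisfies $\mathbb Ee^{sX}\le e^{s^2/(2\lambda)}$. The sum therefore exceeds $s$ in magnitude with probability at most $2e^{-q\lambda s^2/2}$.

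Take a union bound over the $q\kappa$ units, the $\binom{q\lambda}{\lambda}$ supports of $v$, and $1/4$-nets for $u$ and $v$, each of size at most $9^\lambda$. There are at most $(9eq)^{2\lambda}$ choices in total. The norm of a matrix is at most twice the maximum of its bilinear form over such nets. With $s^2=8\log(9eq)/q$, we obtain
$$
\rho_i\le\frac{32\log(9eq_i)}{q_i} \tag{8}
$$
with probability greater than $0.99$.

*A signal with flat representations.* Define unit vectors $f_0=1$ and
$$
f_i=\Big(Q_{i,1}^\top\,\kappa^{-1/2}(f_{i-1},\dots,f_{i-1}),\ 0,\dots,0\Big)\in\mathbb R^{M_i}.
$$
Given the earlier layers, the first $\lambda_i$ entries of $f_i$ are uniform on the sphere. Their $\ell_1$ norm is at most $\sqrt{\lambda_i}$ and has mean at least $0.79\sqrt{\lambda_i}$. Hence $\|f_i\|_1\ge\frac12\sqrt{\lambda_i}$ with probability greater than $1/2$. We fix the matrices layer by layer so that this inequality and (8) both hold.

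The first column of $H_{q_i}$ is constant, so $B_if_i$ consists of $q_i\kappa$ equal multiples of $f_{i-1}$. Let $\gamma_L$ be the unit vector whose cells are all the same positive multiple of $f_L$. The resulting unit signal $x_*$ lies in $\mathcal M_\lambda$, and its representations satisfy
$$
\|\gamma_i\|_1=\sqrt{N/M_i}\,\|f_i\|_1\ge\tfrac12\sqrt{N\theta_i}. \tag{9}
$$

*Part 1.* Let $E_0=\mathbb R$, and define subspaces $E_i\subseteq\mathbb R^{M_i}$ by
$$
E_i=\begin{cases}\{(Q_{i,1}^\top u,0,\dots,0):u\in E_{i-1}^{\kappa}\},&i\in I,\\[2pt] B_i^\top\big(E_{i-1}^{\,q_i\kappa}\big),&i\notin I.\end{cases}
$$
In both cases $B_iE_i\subseteq E_{i-1}^{\,q_i\kappa}$. For $i\in I$, the vectors of $E_i$ have at most $\lambda_i$ non-zeros. Moreover, $\dim E_L=M_L\prod_{i\in I}\theta_i$. Choosing each of the $N/M_L$ cells of $\gamma_L$ freely in $E_L$ gives the required subspace.

*Part 2.* Let $\phi$ be the penalty in (4), and put $A=\sum_i\zeta_i$. The function $\phi$ is a seminorm with Lipschitz constant at most $A\sqrt N$. The optimality condition $y-\hat x\in\partial\phi(\hat x)$ gives
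$$
\|y-\hat x\|\le A\sqrt N,\qquad\langle y-\hat x,\hat x\rangle=\phi(\hat x). \tag{10}
$$

If $A\le\sigma/2$, the first relation and Minkowski's inequality show that $\mathbb E\|\hat x-x\|^2\ge\sigma^2N/4$ for every $x$.

If $A>\sigma/2$, take $x=sx_*$ and let $s\to\infty$. For each $g$, the first relation in (10) gives $\hat x/s\to x_*$. Dividing the second by $s$ then gives $\langle y-\hat x,x_*\rangle\to\phi(x_*)$. Consequently,
$$
\langle\hat x-x,x_*\rangle\longrightarrow\sigma\langle g,x_*\rangle-\phi(x_*).
$$
By Fatou's lemma and (9),
$$
\liminf_{s\to\infty}\mathbb E\|\hat x-x\|^2\ge\phi(x_*)^2\ge\tfrac14A^2N\min_i\theta_i\ge\tfrac1{16}\sigma^2N\min_i\theta_i .\qquad\blacksquare
$$
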